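\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Analysis of Auto Scaling in Networks of VNFs: Waiting Vanishes at Scale in Jackson Networks but Can Persist in Kelly Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A virtualized core network consists of several Virtualized Network Functions (VNFs), each of which powers its own instances up and down. For one function in isolation, the waiting caused by setup times disappears as traffic and capacity grow together. We ask whether this remains true in a network. Each function has always-on legacy servers, serves jobs in order of arrival, and runs the Dynamic Auto Scaling Algorithm (DASA) with exponential service and setup times. External arrivals are Poisson with rates proportional to $n$. For Jackson networks and feedforward networks whose capacity limits are of order $n$ and exceed the load by a fixed fraction, we prove that the stationary mean waiting time is $O(n^{-1/2})$. We then construct a Kelly network with ten functions, two job types and one common service rate whose stationary mean waiting time stays above a positive constant as $n\to\infty$. Raising the limits on instances and buffers does not help, because the auto-scalers drive one another into a self-sustained oscillation. Giving each job type its own pool of instances restores the $O(n^{-1/2})$ bound.
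\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

\IEEEPARstart{V}{irtualization} lets a mobile operator pay for processing capacity only while it is in use. The price is delay, since a new instance of a Virtualized Network Function (VNF) needs a setup time before it can serve. Ren, Phung-Duc and Chen~\cite{ren} studied this cost-performance tradeoff for a function made of always-on legacy equipment and a pool of instances. They proposed the Dynamic Auto Scaling Algorithm (DASA) and gave a recursion for its mean waiting time and cost.

Their model describes one function. The core network that motivates it contains several, such as a mobility manager, gateways and a policy server. A job visits a sequence of them, and different procedures share functions. It is tempting to dimension each function separately from its average load. When all servers are always on, product-form theory justifies this~\cite{kelly}. Under auto scaling there is no such theory, but scale seems to offer a substitute. A large isolated function makes jobs wait very little, so one expects it to pass traffic on almost unchanged.

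We show that this expectation is right for two broad classes of networks and wrong in general. Let the external arrival rates be proportional to $n$, with the routing and the service and setup rates fixed.

\begin{itemize}
\item \textit{Jackson and feedforward networks.} Suppose that the limits on servers and buffers are of order $n$ and exceed the load by a fixed fraction. Then the mean waiting time and the blocking probability are $O(n^{-1/2})$ at every function, and the cost is within $O(\sqrt n)$ of what the load requires. This holds for every amount of legacy capacity (Theorem~\ref{thm:pos}).

\item \textit{A Kelly network.} There is a network in which two routes cross at two functions in opposite order, and whose stationary mean waiting time stays above a positive constant. The constant does not change when the limits on instances and buffers are raised (Theorem~\ref{thm:neg}).
\end{itemize}

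In the second result the external traffic is steady, and every function may use at least twice as many servers as its load requires. With those servers always on and unlimited buffers, the mean waiting time would be exponentially small in $n$. The example is designed for the proof. Its setup rates differ widely, and the constant that we obtain is small and not explicit.

Sections~\ref{sec:back} and~\ref{sec:rel} give the background and earlier results, and Section~\ref{sec:chall} explains the difficulties. Section~\ref{sec:main} contains the model, the theorems and their proofs. Section~\ref{sec:num} collects the numerical values that the proofs use, and Section~\ref{sec:concl} lists open questions.

\section{Background}\label{sec:back}

\subsection{DASA}
A function under DASA~\cite{ren} has $n_0$ legacy servers and at most $k$ instances, and holds at most $K$ jobs. Each waiting job triggers the setup of one instance, if one is available. A setup is cancelled when it is no longer needed, and an instance is released as soon as there is no job for it. Capacity therefore falls at once but rises only with a lag.

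\subsection{Jackson and Kelly Networks}
We call a function a \textit{station}. In a \textit{Jackson network}, the routing probabilities of a job depend only on its current station. In a \textit{Kelly network}, jobs of several classes share a First-Come-First-Served (FCFS) station and may leave it in different directions, but they have the same exponential service rate there. If all servers are always on, buffers are unlimited and all loads are below capacity, then both kinds of network have a product-form stationary distribution. In particular, the number of jobs at each station is distributed as in an isolated $M/M/N$ queue with the same load~\cite{kelly}.

\section{Related Work}\label{sec:rel}

Single stations with exponential setup times have been studied in detail. Gandhi, Harchol-Balter and Adan~\cite{gha} solved the model with infinitely many servers, where the mean waiting time has order $n^{-1/2}$. Exact methods for finitely many servers appear in~\cite{rrr,pd}, and legacy servers and a finite buffer were added in~\cite{ren}. Pender and Phung-Duc~\cite{ppd} derived a fluid limit for a related single station. For long deterministic setups, Williams, Wang and Harchol-Balter~\cite{wwh} determined the mean waiting time up to constant factors, and at fixed utilization it again has order $n^{-1/2}$. Vanishing waiting has also been proved for one tier of auto-scaled servers behind a dispatcher~\cite{tabs,ms}. In all of these models a job is served once and leaves.

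Multiclass networks can be unstable although every load is below capacity~\cite{ks,rs,b94}. We borrow the pattern of two routes crossing in opposite order from Kumar and Seidman~\cite{ks} and Rybko and Stolyar~\cite{rs}. Those examples use class-dependent service rates, whereas FCFS networks of Kelly type are stable~\cite{b96}. Dai and Jennings~\cite{dj} studied the stability of networks in which a setup is needed to switch a server between classes.

Closest to our negative result are oscillations in large systems. Rybko, Shlosman and Vladimirov~\cite{rsv} found them in a mean-field network with priorities, and Perry and Whitt~\cite{pw} in the fluid limit of an overload control. Both results concern suitable initial states. Stolyar and Yudovina~\cite{sy} showed that a load balancing rule can have an unstable equilibrium, so that the stationary distribution leaves every $O(\sqrt n)$ neighborhood of it. These systems have no auto scaling. In our example the stationary distribution leaves a neighborhood of size proportional to $n$. We know of no earlier result on the order of the stationary waiting time in networks of auto-scaled stations with feedback.

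\section{Challenges and Contributions}\label{sec:chall}

\begin{itemize}
\item An auto-scaler overshoots, so bursts can grow from station to station, and bounds for one station cannot simply be iterated around a loop. We show that \textit{shortfalls} in traffic are not amplified in a Jackson network. Flow conservation then controls the bursts.

\item To make a loop unstable, a shortfall must come back deeper than it left. A shared FCFS station turns a burst of one class into a shortfall of the other, and conversely, but it halves the amplitude. We recover the loss with a chain of stations whose setup rates are $1,4,9,\dots$. Its step response can be computed exactly and has an arbitrarily high peak.

\item An unstable fluid equilibrium does not by itself give a stationary lower bound, since the system could spend most of its time near the equilibrium between short excursions. We construct a family of states that reproduces itself in every cycle, and show that entering it is much more likely than leaving it. This comparison is in the spirit of Freidlin and Wentzell~\cite{fw}.
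\end{itemize}

\section{Analysis of DASA in Networks}\label{sec:main}

\subsection{System Model}

There are finitely many stations $j$ and job classes $i$, and each class is served at one station. Class $i$ has external Poisson arrivals at rate $n\lambda^i$. After service, a job of class $i$ becomes class $i'$ at a different station with probability $P_{ii'}$, and otherwise leaves. The matrix $P$ has spectral radius less than one. The nominal rates
\[
\Lambda^{i}=n\lambda^{i}+\sum_{i'}\Lambda^{i'}P_{i'i}
\]
are assumed positive. Superscripts refer to classes and subscripts to stations. Table~\ref{tab:not} lists the notation.

\begin{table}[h]
\centering
\caption{List of Notations}\label{tab:not}
\begin{tabular}{|c|l|}
\hline
$\mu_j$, $\alpha_j$ & service rate and setup rate at station $j$\\ \hline
$n_{0,j}$, $k_j$, $N_j$ & legacy servers, maximum number of instances, and their sum\\ \hline
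$K_j$ & maximum number of jobs at station $j$\\ \hline
$\Lambda_j$, $R_j$ & sum of $\Lambda^i$ over the classes of station $j$, and the load $\Lambda_j/\mu_j$\\ \hline
$Z_j$, $Q_j$, $L_j$ & jobs in service, jobs waiting, and their sum\\ \hline
$A_j$ & current arrival intensity, external and internal\\ \hline
$Z^i$, $Q^i$, $L^i$, $A^i$ & the same quantities for class $i$\\ \hline
\end{tabular}
\end{table}

Each station behaves as in the Markov chain of~\cite{ren}. Omitting its index, the rules are as follows.
\begin{itemize}
\item An arriving job is lost if $L=K$. Otherwise it enters service if $Z<n_0$, and joins the end of the line if $Z\ge n_0$.
\item There are $\min(Q,N-Z)$ instances in setup. Each finishes at rate $\alpha$ and then takes the first job in the line.
\item Each job in service finishes at rate $\mu$. The first job in the line replaces it. If the line is empty, $Z$ decreases by one.
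\end{itemize}
With finite buffers this is a finite Markov chain with a unique stationary distribution.

\subsection{Metrics and Main Results}

We use the stationary metrics of~\cite{ren}. The mean waiting time is $W_{q,j}=\Ex Q_j/(\mu_j\Ex Z_j)$. The blocking probability $P_{b,j}$ is the fraction of arrivals at $j$ that are lost. The cost
\[
S_j=\Ex(Z_j-n_{0,j})^++\Ex\min(Q_j,N_j-Z_j)
\]
is the mean number of instances that are busy or in setup. Any policy that carries the whole load pays at least $(R_j-n_{0,j})^+$.

The network is \textit{Jackson} if each station has one class. It is \textit{feedforward} if the stations can be ordered so that jobs move only to later stations.

\begin{thm}\label{thm:pos}
Fix a Jackson or feedforward network and $\theta\in(0,1)$. Suppose that
\begin{equation}\label{eq:cap}
(1+\theta)R_j\le N_j\le K_j\le R_j/\theta\qquad\text{for all }j.
\end{equation}
There are $c,C>0$ such that, for all large $n$, all legacy capacities $n_{0,j}\le N_j$ and all $j$,
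\[
W_{q,j}+P_{b,j}\le Cn^{-1/2},\qquad |S_j-(R_j-n_{0,j})^+|\le C\sqrt n .
\]
If $n_{0,j}\le(1-\theta)R_j$, then also $W_{q,j}\ge cn^{-1/2}$.
\end{thm}

The \textit{crossing network} has parameters $\mu$ and $\varepsilon$, and ten stations $D,E,F,G_1,\dots,G_7$. Jobs of two types arrive at rate $n$ each and follow the routes
\[
\text{type 1: }F\to D\to E,\qquad\qquad \text{type 2: }E\to G_1\to\cdots\to G_7\to F .
\]
A class is a type at a station. Every service rate equals $\mu$, and
\[
\alpha_D=\alpha_E=1/\mu,\qquad \alpha_{G_m}=m^2,\qquad \alpha_F=1/1000,\qquad n_{0,D}=\lfloor(1-\varepsilon)R_D\rfloor .
\]
The other capacities are arbitrary, subject to
\begin{equation}\label{eq:cap2}
n_{0,j}\le R_j/2\ \ (j\ne D),\qquad N_j\ge2R_j,\qquad K_j\ge N_j+R_j .
\end{equation}
Here $N_j$ and $K_j$ may be infinite. The distance of a state from the nominal operating point is
\[
\Delta=\sum_i|Z^i-n/\mu|+\sum_jQ_j .
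\]

\begin{thm}\label{thm:neg}
Let $\mu$ be sufficiently large, and let $\varepsilon>0$ be sufficiently small given $\mu$. There are $c>0$ and $n_1$, depending only on $\mu$ and $\varepsilon$, with the following property. For all $n\ge n_1$ and all capacities satisfying~\eqref{eq:cap2}, every stationary distribution of the crossing network satisfies
\[
\Pb(\Delta\le cn)\le e^{-cn}\qquad\text{and}\qquad\sum_jW_{q,j}\ge c .
\]
\end{thm}

\begin{coro}\label{cor}
Take $\mu,\varepsilon$ as in Theorem~\ref{thm:neg}, and capacities satisfying both~\eqref{eq:cap} and~\eqref{eq:cap2}. Each of the following changes reduces $\sum_jW_{q,j}$ from at least $c$ to $O(n^{-1/2})$:
\begin{enumerate}
\item splitting each of $E$ and $F$ into two stations, one per type, with half of the servers and buffer each (up to rounding);
\item reversing the route of type 2.
\end{enumerate}
\end{coro}
\begin{proof}
The first change gives a Jackson network and the second a feedforward network. Theorem~\ref{thm:pos} applies, with a smaller $\theta$ if necessary.
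\end{proof}

\begin{remark}
Take all $K_j=\infty$ and keep the $N_j$ servers always on. By the product form, each station then has the mean waiting time of an $M/M/N_j$ queue with utilization at most $1/2$, which is exponentially small in $n$. The waiting in Theorem~\ref{thm:neg} is therefore caused by auto scaling.
\end{remark}

\subsection{Derivation for Jackson and Feedforward Networks}

In this subsection the network is stationary on the whole time axis. We omit the index of the station under consideration. Since losses only reduce traffic, flow balance gives
\begin{equation}\label{eq:flow}
\mu\Ex Z^i\le\Ex A^i\le\Lambda^i .
\end{equation}
The first lemma holds for any routing and any capacities.

\begin{lem}\label{lem:class}
For a class $i$ at a station with $\Ex Q<\infty$,
\[
\Ex|\mu Z^i-\Lambda^i|\le C\big(\Ex|A^i-\Lambda^i|+\Ex Q+n\Pb(L=K)+\sqrt n\big),
\]
where $C$ does not depend on $n$ or the capacities.
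\end{lem}
\begin{proof}
The process $X=L^i-\Lambda^i/\mu$ has drift
\[
-\mu X+(A^i-\Lambda^i)\one_{\{L<K\}}+\mu Q^i-\Lambda^i\one_{\{L=K\}} .
\]
By~\eqref{eq:flow}, its martingale part has variance $O(n)$ per unit time. Variation of constants on $[0,1]$ and stationarity bound $(1-e^{-\mu})\Ex|X|$ by the right side of the lemma. Finally, $|Z^i-L^i|\le Q$.
\end{proof}

Now assume~\eqref{eq:cap}. Fix $\gamma>0$ smaller than all service and setup rates. For a process $X$, put $\|X\|=\sup_{t\le0}e^{\gamma t}X(t)^+$.

\begin{lem}\label{lem:deficit}
At every station there is a random variable $\zeta\ge0$ with $\Ex\zeta=O(\sqrt n)$ such that
\begin{equation}\label{eq:deficit}
\mu\|R-Z\|\le\frac{\alpha\mu}{(\alpha-\gamma)(\mu-\gamma)}\,\|\Lambda-A\|+\zeta .
\end{equation}
Moreover, with $\Gamma=\Ex|A-\Lambda|+\sqrt n$,
\begin{equation}\label{eq:station}
\Ex|Z-R|+\Ex(L-R)^++\Ex Q+\Ex[A\one_{\{L=K\}}]\le C\Gamma .
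\end{equation}
\end{lem}
\begin{proof}
Let $Y$ be the martingale part of $L$, and $Y'$ the compensated count of finished setups. Put
\[
\xi(t)=1+\sup_{s\le t}\Big|\int_s^te^{-\mu(t-\sigma)}dY(\sigma)\Big|+\sup_{s\le t}\Big|\int_s^te^{-\alpha(t-\sigma)}dY'(\sigma)\Big| .
\]
Both martingales have unit jumps at rates $O(n)$. Cutting time into unit intervals and using Doob's inequality on each gives $\Ex\|\xi\|=O(\sqrt n)$.

While $L<R$, no job is lost, and the drift of $R-L$ is $\mu Z-A\le-\mu(R-L)+\Lambda-A$. Integrating from the last time at which $L$ fell below $R$, we get
\begin{equation}\label{eq:L}
(R-L(t))^+\le\int_{-\infty}^te^{-\mu(t-\sigma)}(\Lambda-A(\sigma))^+d\sigma+\xi(t).
\end{equation}
Let $\bar L=\min(L,N)$. Setups finish at rate $\alpha(\bar L-Z)$. Hence, if $Z$ does not decrease during $(s,t]$,
\begin{equation}\label{eq:Z}
Z(t)\ge e^{-\alpha(t-s)}Z(s)+\alpha\int_s^te^{-\alpha(t-\sigma)}\bar L(\sigma)\,d\sigma-\xi(t).
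\end{equation}
Take for $s$ the last time at which $Z$ decreased. The line was then empty, so $Z(s)=\bar L(s)$. Since $N\ge R$, it follows that
\[
\|R-Z\|\le\frac{\alpha}{\alpha-\gamma}\|R-L\|+\|\xi\| .
\]
Together with~\eqref{eq:L}, this proves~\eqref{eq:deficit}.

Inequality~\eqref{eq:L} also gives $\|R-L\|\le\int_{-\infty}^0e^{\gamma\sigma}|\Lambda-A(\sigma)|\,d\sigma+\|\xi\|$. Thus $\Ex(R-Z)^+\le C\Gamma$. By~\eqref{eq:flow},
\[
\Ex|Z-R|\le2\Ex(R-Z)^+,\qquad \Ex[A\one_{\{L=K\}}]=\Ex A-\mu\Ex Z\le\mu\Ex(R-Z)^+ .
\]
So the drift of $L$ has mean absolute value $O(\Gamma)$, and $\Ex\sup_{[0,1]}|L(t)-L(0)|=O(\Gamma)$.

Let $\ell=\min_{[0,1]}\bar L$. Apply~\eqref{eq:Z} with $t=1$, taking for $s$ the last decrease of $Z$ in $(0,1]$, or $s=0$ if there is none. In both cases,
\[
(1-e^{-\alpha})(\ell-R)^+\le|Z(1)-R|+|Z(0)-R|+\xi(1).
\]
Therefore $\Ex(\bar L-R)^+=O(\Gamma)$. By~\eqref{eq:cap}, $(L-R)^+\le\theta^{-2}(\bar L-R)^+$. Finally, $Q\le(L-R)^++(R-Z)^+$.
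\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
By~\eqref{eq:station}, all upper bounds follow once $\Gamma_j=O(\sqrt n)$ for every $j$.

In a Jackson network, $\Lambda_j-A_j=\sum_{l}P_{lj}\mu_l(R_l-Z_l)$. By~\eqref{eq:deficit}, the finite vector $d$ with entries $\mu_j\|R_j-Z_j\|$ satisfies $d\le\varrho P^{\top}d+\zeta$, where $\varrho\to1$ as $\gamma\to0$. Choose $\gamma$ so that $\varrho P$ has spectral radius less than one. Then $\Ex d_j=O(\sqrt n)$. Hence $\Ex|Z_j-R_j|=O(\sqrt n)$ by~\eqref{eq:flow}, and so $\Gamma_j=O(\sqrt n)$.

In a feedforward network, use induction along the order of the stations. Suppose that $\Ex|A^i-\Lambda^i|=O(\sqrt n)$ for the classes of a station. Then~\eqref{eq:station} gives $\Ex Q=O(\sqrt n)$ and $\Pb(L=K)\le\Ex(L-R)^+/(\theta R)=O(n^{-1/2})$. Lemma~\ref{lem:class} passes the bound on to the output rate of each class.

For the lower bound, let $n_0\le(1-\theta)R$. The event $\{Z(0)\ge n_0\}$ has probability $1-o(1)$. On it, $L(t)-L(0)$ is at most $Q(t)$ plus the number of setups finished in $(0,t]$. Using the bound on the drift of $L$, with $Y(0)=0$, we get for fixed $t$
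\[
(1+\alpha t)\Ex Q\ge\Ex Y(t)^+-Ct\sqrt n-o(\sqrt n).
\]
For large $n$ we have $\Ex Y(t)^2\ge cnt$ and $\Ex Y(t)^4\le C(nt)^2$. H\"older's inequality gives $\Ex Y(t)^+=\frac12\Ex|Y(t)|\ge c'\sqrt{nt}$. A small fixed $t$ now shows that $\Ex Q$ is at least of order $\sqrt n$.
\end{proof}

\subsection{Fluid Equations of the Crossing Network}

The oscillation works as follows. When the slow station $D$ lacks capacity, it builds a backlog, overshoots and clears the backlog. Its output then drops abruptly. This frees capacity at $E$, so the flow of type 2 steps up. The chain $G_1,\dots,G_7$ turns the step into a high burst, which crowds out type 1 at $F$. Station $D$ sees a brief dip in its input and releases more instances than it lacked before. The legacy servers of $D$ limit the growth, which keeps the amplitude small enough for the equations below to apply.

Write $\mu=\omega^2$ and $\kappa_j=\alpha_j\mu$. Thus $\kappa_D=\kappa_E=1$, while $\sqrt{\kappa_j}$ has order $\omega$ at $G_1,\dots,G_7,F$. We call these eight stations \textit{fast}. For a scale $\delta>0$, put
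\[
u_j=\frac{\mu Z_j-\Lambda_j}{\delta n},\qquad q_j=\frac{Q_j}{\delta n},\qquad p_E=\frac{\mu Z^{E,2}-n}{\delta n},\qquad p_F=\frac{\mu Z^{F,1}-n}{\delta n}.
\]
Here $Z^{E,2}$ counts the jobs of type 2 in service at $E$, and $Z^{F,1}$ those of type 1 at $F$. Let $x$ be the vector of these variables. The scaled deviations of the input rates are
\[
a_D=p_F,\qquad a_E=u_D,\qquad a_{G_1}=p_E,\qquad a_{G_m}=u_{G_{m-1}}\ (m\ge2),\qquad a_F=u_{G_7}.
\]

Let $f\in[0.99,\infty]$, which will be the limit of $\varepsilon/\delta$. Put $f_D=f$, and $f_j=\infty$ for $j\ne D$. A \textit{fluid solution} is a Lipschitz path $x$ on $[0,4]$ with $q_j\ge0$ such that
\begin{align}
&\dot q_j+\dot u_j/\mu=a_j-u_j,\label{eq:f1}\\
&\max(u_j,-f_j)-\kappa_j\textstyle\int_0^tq_j\ \text{ is nonincreasing},\label{eq:f2}\\
&\dot u_j=\kappa_jq_j\ \text{ and }\ u_j\ge-f_j\quad\text{wherever }q_j>0,\label{eq:f3}\\
&\dot p_j/\mu+p_j=-\dot q_j/2\qquad(j=E,F).\label{eq:f4}
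\end{align}
Derivatives are understood almost everywhere. Lemma~\ref{lem:random} connects these equations to the Markov chain. Since $\dot q_j=0$ almost everywhere on $\{q_j=0\}$, we have
\begin{equation}\label{eq:f5}
\dot q_j=(a_j-u_j-\alpha_jq_j)\one_{\{q_j>0\}},\qquad \dot u_j=\mu(a_j-u_j)\ \text{ on }\{q_j=0\}.
\end{equation}

In this subsection and the next, $o(1)$ refers to $\omega\to\infty$. Constants do not depend on $\omega$, and all estimates are uniform in $f$ and in the solution.

\begin{lem}\label{lem:one}
Consider one station of a fluid solution, and put $w=\sqrt\kappa$. Part (a) holds at every station, (b) and (c) at every station except $D$, and (d) at the fast stations.
\begin{enumerate}
\item[(a)] $u(t)\ge\min(u(s),\inf_{[s,t]}a)$ for $s\le t$.
\item[(b)] $|u(t)|+wq(t)\le C(|u(s)|+wq(s)+\sup_{[s,t]}|a|)$ for $s\le t$.
\item[(c)] If $t>0$ and $u(t)<a(t)$, then $q(t)>0$.
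\item[(d)] Let $a=\bar a+o(1)$ on $[s,t]$ for a constant $\bar a$, and let $|u(s)-\bar a|+wq(s)=O(1)$. Then $|u-\bar a|+wq=o(1)$ on $[s+8/w,t]$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) By~\eqref{eq:f3} and~\eqref{eq:f5}, $u$ decreases only where $u>a$.

(b) Let $M=\max(|u(s)|,\sup|a|)$ and $V=(u-M)^2+\kappa q^2$. Where $q>0$, we have $\dot V=2\kappa q(a-M-\alpha q)\le0$. Where $q=0$, we have $\dot u\le0$, so $V$ can increase only if $u<M$. In that case $V\le4M^2$ by (a). Hence $V(t)\le\max(V(s),4M^2)$.

(c) Suppose that $q(t)=0$. Near $t$, the function $a-u-\alpha q$ is bounded below by a positive constant. By~\eqref{eq:f2} and~\eqref{eq:f5}, the set $\{q=0\}$ has measure zero there. So $q$ is strictly increasing near $t$, and is negative just before $t$. This is impossible.

(d) Subtract $\bar a$ from $a$ and $u$, and let $|a|\le\eta=o(1)$. By (b), it suffices to find one time in $[s,s+8/w]$ at which $|u|+wq=o(1)$. If $q>0$ on $(s,s+7/w)$, the equations are linear there. Since $\alpha/w\to0$,
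\[
wq(s+\tau)=wq(s)\cos w\tau-u(s)\sin w\tau+o(1).
\]
This is nonnegative over a full period, so $|u(s)|+wq(s)=o(1)$. Otherwise $q$ vanishes at some time in $(s,s+7/w)$, and $u\ge-\eta$ at that time by (c). From then on, as long as $u>\eta$, equation~\eqref{eq:f5} gives $q=0$ and $\dot u\le-\mu(u-\eta)$. Within a further time $1/w$ we reach $q=0$ and $|u|\le\eta+O(e^{-\mu/w})$.
\end{proof}

\subsection{Derivation of One Cycle}

Let $\mathcal X$ be the compact set of vectors $x$ with $u_D=0$, $q_D=1$, all $q_j\ge0$, and
\begin{equation}\label{eq:box}
q_E\le1,\qquad-1\le u_E\le-\tfrac14,\qquad|p_E|,|p_F|\le1,\qquad|u_j|,\ \omega q_j\le1\ \text{ for fast }j .
\end{equation}

\begin{lem}\label{lem:cycle}
For all sufficiently large $\omega$ and all $f\in[0.99,\infty]$, every fluid solution with $x(0)\in\mathcal X$ has the following property. There is $T'\in[3,3.5]$ such that $u_D(T')=0$, the number $g=q_D(T')$ satisfies
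\[
\min(1.06,\,0.995f)\le g\le1.005f,
\]
and $x(T')/g$ satisfies all inequalities in~\eqref{eq:box} strictly.
\end{lem}
\begin{proof}
We begin with two general facts. Suppose that $|u_D|\le M$ on $[0,t]$. Apply Lemma~\ref{lem:one}(b) to $E,G_1,\dots,G_7,F$ in turn, using~\eqref{eq:f4} and~\eqref{eq:f5} for $p_E$ and $p_F$. This gives
\begin{equation}\label{eq:bound}
|u_j|,\ \sqrt{\kappa_j}\,q_j,\ |\dot q_j|,\ |p_E|,\ |p_F|\le C(1+M)\quad\text{on }[0,t],\qquad j\ne D.
\end{equation}
Next, put $y=q_D+q_F/2+(u_D+p_F)/\mu$. By~\eqref{eq:f1}, \eqref{eq:f4} and~\eqref{eq:bound},
\begin{equation}\label{eq:y}
\dot y=-u_D,\qquad|y-q_D|\le C(1+M)/\omega .
\end{equation}
While $q_D>0$ we have $\dot u_D=q_D$. The pair $(u_D,y)$ is then a harmonic oscillator, up to a forcing term $O(1/\omega)$.

\textbf{Step 1: $D$ clears its backlog.}
Use these facts with $M=2$. They show that $u_D=\sin t+o(1)$ and $q_D=\cos t+o(1)$ until the first zero $T$ of $q_D$. In particular, $|u_D|$ does not reach $2$, and $T=\pi/2+o(1)$.

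While $q_D$ and $q_E$ are positive,
\begin{equation}\label{eq:E}
\ddot q_E+\dot q_E/\mu+q_E=q_D .
\end{equation}
Put $b_1=q_E(0)\in[0,1]$ and $b_2=-u_E(0)\in[\frac14,1]$. By Lemma~\ref{lem:one}(c), $q_E>0$ just after time $0$. Solving~\eqref{eq:E} gives
\[
q_E(t)=b_1\cos t+(b_2+t/2)\sin t+o(1),
\]
with an error $o(1)$ in the derivative as well. Hence $q_E>0$ on $(0,T]$, and
\begin{equation}\label{eq:ET}
q_E(T)=b_2+\pi/4+o(1)\ge1,\qquad u_E(T)=b_1+\tfrac12+o(1).
\end{equation}

Since $\ddot q_E$ is bounded, \eqref{eq:f4} shows that $p_E=\bar p+o(1)$ on $[T-\omega^{-1/2},T]$, where $\bar p=-\dot q_E(T)/2$. Apply Lemma~\ref{lem:one}(d) to the fast stations in turn, and then~\eqref{eq:f5} and~\eqref{eq:f4} to $F$. At time $T$ we obtain
\begin{equation}\label{eq:rest}
u_j=\bar p+o(1)\ \text{ and }\ \omega q_j=o(1)\ \text{ for fast }j,\qquad p_F=o(1).
\end{equation}

\textbf{Step 2: Estimates on the fast time scale.}
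In Steps 2--4 we use the time variable $s=\omega(t-T)$. Write $G_8$ for $F$ and $\alpha_m$ for $\alpha_{G_m}$, and put
\[
h=-u_D,\qquad v_0=p_E-\bar p,\qquad v_m=u_{G_m}-\bar p,\qquad\hat q_m=\omega q_{G_m}\quad(1\le m\le8).
\]
A prime denotes $d/ds$. The fast stations obey
\begin{equation}\label{eq:fast}
\hat q_m'+v_m'/\omega=v_{m-1}-v_m,\qquad v_m'\le\alpha_m\hat q_m,
\end{equation}
with equality in the second relation where $\hat q_m>0$. Their initial values are $o(1)$ by~\eqref{eq:rest}.

Consider any bounded range of $s$, starting at $0$, on which $|h|$ is bounded by a fixed constant. By~\eqref{eq:y} and the definition of $y$,
\begin{equation}\label{eq:cum}
\int_0^sh=\omega q_D+\tfrac12\hat q_8+o(1).
\end{equation}
In particular $q_D=o(1)$. So~\eqref{eq:f2} shows that $\min(h,f)$ is within $o(1)$ of a nondecreasing function. As $h(0)=-1+o(1)$, we have $1+h\ge-o(1)$.

On this range $q_E$ stays positive and $u_E$ changes by $o(1)$. Hence $-\dot q_E/2=\bar p+(1+h)/2+o(1)$, and~\eqref{eq:f4} gives
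\begin{equation}\label{eq:v0}
v_0(s)=\tfrac12\int_0^s\omega e^{-\omega(s-\sigma)}(1+h(\sigma))\,d\sigma+o(1).
\end{equation}
By Lemma~\ref{lem:one}(a), $v_m\ge-o(1)$ for every $m$. Summing~\eqref{eq:fast} over $m$ now yields
\begin{equation}\label{eq:mass}
\sum_{m=1}^8\hat q_m(s)\le\tfrac12\int_0^s(1+h)+o(1).
\end{equation}
By~\eqref{eq:f4}, $-p_F$ is an average of its value at $s=0$ and of later values of $\dot q_F/2\le(v_7-v_8)^+/2$. So Lemma~\ref{lem:one}(a), applied to $D$, gives
\begin{equation}\label{eq:hsup}
h(s)\le\tfrac12\sup_{[0,s]}(v_7-v_8)^++o(1).
\end{equation}
Combining~\eqref{eq:fast}, \eqref{eq:mass} and~\eqref{eq:hsup}, we get $h(s)\le\frac{49}{4}\int_0^s\int_0^\sigma(1+h)+o(1)$. Gronwall's inequality bounds $|h|$ on $[0,5]$ by an absolute constant $M_1\ge2$. Applying this up to the first time at which $|h|=M_1+1$ shows that there is no such time in $[0,5]$. All of the estimates above therefore hold on $[0,5]$.

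\textbf{Step 3: The shortfall returns amplified.}
We claim that, for all large $\omega$, $h$ reaches $\min(1.1,f)$ in $[0,3]$. Suppose that it does not, along a sequence with $\omega\to\infty$. Then $h<f$, so $h$ is within $o(1)$ of a nondecreasing function. By Helly's theorem we may assume that $h$ converges pointwise to a nondecreasing function $H\le1.1$. By~\eqref{eq:cum}, $H\ge0$ on $(0,3]$. By~\eqref{eq:v0}, $v_0$ converges boundedly and almost everywhere to $V_0=(1+H)/2$. Extend $V_0$ by zero to $s<0$. Then $dV_0$ is a positive measure with an atom of mass at least $1/2$ at $0$.

Define
\[
\varphi_m(s)=\frac{4^m}{\binom{2m}{m}}\sin^{2m}(s/2).
\]
These are translates of the classical de la Vall\'ee Poussin kernels. Differentiating twice shows that
\[
\varphi_m''+m^2\varphi_m=m^2\varphi_{m-1},\qquad\varphi_m(0)=\varphi_m'(0)=0\qquad(m\ge1).
\]
Put $V_m(s)=\int_{[0,s]}\varphi_m(s-\sigma)\,dV_0(\sigma)$ for $1\le m\le7$. Then
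\begin{equation}\label{eq:V}
V_m''+\alpha_mV_m=\alpha_mV_{m-1},\qquad V_m(0)=V_m'(0)=0,
\end{equation}
and $V_m'>0$ on $(0,3]$. Define $V_8$ by~\eqref{eq:V} with $m=8$. On $(0,3]$ we have $\varphi_7'/\varphi_7=7\cot(s/2)>0.49$, so $V_7'\ge0.49V_7$. Consequently
\[
0<V_8'(s)=\sqrt{\alpha_8}\int_0^s\sin\big(\sqrt{\alpha_8}(s-\sigma)\big)V_7'(\sigma)\,d\sigma\le3\alpha_8V_7(s)\le0.01V_7'(s).
\]
Thus $\psi=(V_7-V_8)/2$ is continuous and nondecreasing, with $\psi(0)=0$ and
\begin{equation}\label{eq:gain}
\psi(3)\ge0.99\,\varphi_7(3)/4>1.13 .
\end{equation}

We show by induction on $m\le8$ that $(v_m,\hat q_m)\to(V_m,V_m'/\alpha_m)$ uniformly on $[0,3]$. Let $J(s)=\int_0^sV_{m-1}$, which is positive for $s>0$. From~\eqref{eq:fast} we obtain, in turn,
\[
\hat q_m\le J+o(1),\qquad v_m\le\alpha_msJ+o(1),\qquad\hat q_m\ge(1-\alpha_ms^2/2)J-o(1).
\]
Fix a small $s_1>0$. On $[0,s_1]$ the pair $(v_m,\hat q_m)$ is $O(s_1)+o(1)$. On $[s_1,1/8]$ we have $\hat q_m>0$ for large $\omega$, because $\alpha_m\le49$. From $s_1$ until $\hat q_m$ next vanishes, the equations~\eqref{eq:fast} are linear. During that time the pair stays within $O(s_1)+o(1)$ of $(V_m,V_m'/\alpha_m)$. Since $V_m'$ has a positive minimum on $[1/8,3]$, the queue does not vanish in $[s_1,3]$ when $s_1$ is small. Letting $s_1\to0$ completes the induction.

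Now~\eqref{eq:hsup} gives $H\le\psi$, while~\eqref{eq:cum} gives
\[
\int_0^3H\ge\tfrac12\lim\hat q_8(3)=\int_0^3\psi .
\]
So $H=\psi$ almost everywhere. This contradicts $H\le1.1$ and~\eqref{eq:gain}, and proves the claim.

\textbf{Step 4: A new backlog shields $D$ from later dips.}
By Step 3 and the near monotonicity of $\min(h,f)$, we have $h\ge\min(1.1,f)-o(1)\ge0.98$ for $s\ge3$, on any range covered by Step 2. Also $\int_0^3h\ge-o(1)$ by~\eqref{eq:cum}. Hence~\eqref{eq:cum} and~\eqref{eq:mass} give
\[
\omega q_D\ge\tfrac34\int_0^sh-\tfrac s4-o(1)\ge0.73(s-3)-\tfrac s4-o(1),
\]
which is positive for $s\ge5$. Fix $s^*>5$. On $[5,s^*]$, as long as $|h|\le M_1+1$, we therefore have $q_D>0$, and $h$ changes only by $o(1)$. So both conclusions hold on all of $[5,s^*]$. The number $g_0=h(5)$ satisfies
\begin{equation}\label{eq:g0}
\min(1.1,f)-o(1)\le g_0\le\min(f,M_1),
\end{equation}
where the bound by $f$ comes from~\eqref{eq:f3}.

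At $s^*$ we have $\omega y\ge0.98(s^*-3)-o(1)$. Choose $s^*$ so large that $y$ exceeds the error bound in~\eqref{eq:y} for $M=M_1+1$. Since $y$ increases while $u_D<0$, the queue $q_D$ stays positive during that time. The harmonic motion then gives, in the original time scale,
\begin{equation}\label{eq:arc}
u_D(T+\tau)=-g_0\cos\tau+o(1),\qquad 0<q_D(T+\tau)=g_0\sin\tau+o(1)\qquad(5/\omega\le\tau\le2).
\end{equation}
So $u_D$ vanishes at a time $T'=T+\pi/2+o(1)=\pi+o(1)$, and $g=g_0+o(1)$. The bounds on $g$ follow from~\eqref{eq:g0}.

\textbf{Step 5: The other stations return to~\eqref{eq:box}.}
By~\eqref{eq:ET} and~\eqref{eq:arc}, as long as $q_E$ is positive,
\[
q_E(T+\tau)=\Big(b_2+\frac\pi4-\frac{g_0\tau}2\Big)\cos\tau-\Big(b_1+\frac12+\frac{g_0}2\Big)\sin\tau+o(1).
\]
At $\tau=1$ the right side is at most $1.3\cos1-0.99\sin1+o(1)<0$. So $q_E$ first vanishes at some $\tau_0<1$. By~\eqref{eq:bound} and~\eqref{eq:ET}, $\tau_0$ is bounded away from $0$. Hence $q_D$ is bounded away from $0$ on $[T+\tau_0,T']$.

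At time $T+\tau_0$ we have $u_E\ge u_D$, by Lemma~\ref{lem:one}(c). While this inequality lasts, $q_E=0$ and the gap $u_E-u_D$ has derivative $-\mu(u_E-u_D)-q_D$. The gap therefore closes within time $o(1)$. Just afterwards, $u_D$ grows linearly, while $u_E$ grows at most quadratically by~\eqref{eq:f2}. So $q_E$ becomes positive again and solves~\eqref{eq:E} with zero initial data. This solution is the convolution of $q_D>0$ with a damped sine whose half-period exceeds $\pi$. It thus stays positive up to $T'$, and
\[
q_E(T+\tau)=g_0\int_{\tau_0}^\tau\sin(\tau-\sigma)\sin\sigma\,d\sigma+o(1),
\]
again with an error $o(1)$ in the derivative. At $T'$ this gives
\[
q_E/g=\tfrac12\cos^2\tau_0+o(1)<1,\qquad-u_E/g=\int_{\tau_0}^{\pi/2}\sin^2\sigma\,d\sigma+o(1)\in(0.5,\,0.8).
\]
Finally, repeat the argument for~\eqref{eq:rest} at $T'$. It shows that $p_E$ and all fast $u_j$ equal $u_E/2+o(1)$, while $p_F$ and all fast $\omega q_j$ are $o(1)$. So~\eqref{eq:box} holds strictly.
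\end{proof}

\subsection{Derivation of the Stationary Lower Bound}

From now on $\mu=\omega^2$ is fixed so that Lemma~\ref{lem:cycle} holds, and constants may depend on $\mu$. The \textit{imbalance} $I$ of a state is the largest absolute difference between the numbers of jobs of the two types in a block of consecutive waiting jobs at $E$ or at $F$. The \textit{level} of a state is $\delta=Q_D/n$. A state is \textit{ready} if $\delta>0$ and, when $x$ is formed with this $\delta$,
\[
|u_D|\le\sqrt\varepsilon,\qquad I\le\sqrt\varepsilon\,\delta n,\qquad\text{and~\eqref{eq:box} holds.}
\]

\begin{lem}\label{lem:random}
For every sufficiently small $\varepsilon$ there are $c,C>0$ such that the following holds for all capacities satisfying~\eqref{eq:cap2}. Start in a ready state of level $\delta\le1.01\varepsilon$. With probability at least $1-Ce^{-c\delta^2n}$, at some time in $[1,4]$ the network is in a ready state whose level $\delta'$ satisfies
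\[
\min(1.05\delta,\,0.99\varepsilon)\le\delta'\le1.01\varepsilon,
\]
and until that time $\Delta\ge c\delta n$.
\end{lem}
\begin{proof}
We may assume that $\delta n\ge1/\varepsilon$, since otherwise the claim is trivial for large $C$. By~\eqref{eq:f3}--\eqref{eq:f5}, fluid solutions satisfy $|\dot x|\le C|x|$. So there is $M_2$, depending only on $\mu$, such that $2/M_2\le|x|\le M_2/2$ on $[0,4]$ whenever $x(0)\in\mathcal X$.

Form $x$ for the chain with the initial level $\delta$, and stop the chain when $|x|$ exceeds $M_2$. If $\varepsilon$ is small, then before this time $L_j<N_j$ at all stations, $Z_j>n_{0,j}$ for $j\ne D$, and all transition rates are $O(n)$. Consider the compensated counts of external arrivals of each type, of service completions in each class, and of finished setups at each station. By Bernstein's inequality for martingales with bounded jumps, these stopped martingales all stay within $\varepsilon\delta n$ of zero on $[0,4]$ with probability at least $1-Ce^{-c\delta^2n}$.

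We show that, for small $\varepsilon$, every path with this property reaches a ready state as claimed, with $|x|\ge1/M_2$ until then. This suffices because $|x|$ is comparable to $\Delta/(\delta n)$. Suppose that it fails along a sequence of paths with $\varepsilon\to0$. Passing to a subsequence, assume that $x(0)$ converges to a point of $\mathcal X$ and that $\varepsilon/\delta\to f\in[0.99,\infty]$.

We first bound the imbalance. In an interval of length $\tau$, the number of arrivals of either type at $E$ or at $F$ is $n\tau(1+O(\delta))+O(\varepsilon\delta n)$. A block of waiting jobs has size $O(\delta n)$. Its jobs that arrived after time $0$ are therefore exactly the arrivals in an interval of length $O(\delta)$. Their imbalance is $O(\varepsilon\delta n)$. The initial lines have been served by time $1$. Hence
\begin{equation}\label{eq:I}
I(t)=O(\sqrt\varepsilon\,\delta n)\ \text{ for }t\le1,\qquad I(t)=O(\varepsilon\delta n)\ \text{ for }t\ge1 .
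\end{equation}

Conservation of jobs at each station gives the integrated form of~\eqref{eq:f1}, with error $O(\varepsilon)$. Type 2 arrives at $E$, and type 1 at $F$, at the constant rate $n$. By~\eqref{eq:I}, each makes up half of its line, up to $O(\sqrt\varepsilon\,\delta n)$. Conservation of these two classes thus gives the integrated form of~\eqref{eq:f4}, with error $O(\sqrt\varepsilon)$.

Apart from finished setups, $Z_j$ changes only when $Z_j=L_j$. So its change over an interval is at most the number of finished setups plus the oscillation of $L_j$. It follows that the stopped paths $x$ are uniformly Lipschitz up to vanishing errors. A subsequence converges uniformly to a Lipschitz path. In the chain, $\max(Z_j,n_{0,j})$ increases only through setups, which finish at rate $\alpha_jQ_j$, and it decreases only when $Q_j=0$. Also $Q_j>0$ implies $Z_j\ge n_{0,j}$. These facts give~\eqref{eq:f2} and~\eqref{eq:f3} in the limit.

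The limit thus satisfies the fluid equations up to the limiting stopping time. Its norm lies in $[2/M_2,M_2/2]$. So eventually no stopping occurs in $[0,4]$, and $|x|\ge1/M_2$ throughout. Take $T'$ and $g$ from Lemma~\ref{lem:cycle}. Since $\dot u_D(T')=g>0$ in the limit, the variable $u_D$ of the chain changes sign at times tending to $T'$. At those times $|u_D|\le\mu/(\delta n)=O(\varepsilon)$, and the levels satisfy $\delta'/\delta\to g$. By~\eqref{eq:I} and the strict inequalities in Lemma~\ref{lem:cycle}, these states are eventually ready. The bounds on $g$ give the required bounds on $\delta'$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Fix $\varepsilon$ as in Lemma~\ref{lem:random}. Choose $\beta>0$ so that the failure probability in that lemma is at most $Ce^{-2\beta n}$ when $\delta\ge0.99\varepsilon$. We shall choose $\delta_0\in(0,\varepsilon/2)$, and then $r>0$ much smaller than $\delta_0$. Let $B=\{\Delta\le rn\}$.

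From any state in $B$, consider the following sequence of transitions.
\begin{enumerate}
\item Repeat $\lceil\delta_0n\rceil$ times: a job of type 1 arrives at $F$, and then a job of type 1 finishes service at $F$.
\item Let $Q_E+\lceil\delta_0n/(2\mu)\rceil$ jobs of type 1 finish service at $E$, where $Q_E$ is the initial length of that line.
\end{enumerate}
The first part adds $\lceil\delta_0n\rceil$ jobs to the line at $D$. It preserves $Z_F$ and $Q_F$, and changes the number of each type in service at $F$ by at most $rn$. The second part empties the line at $E$ and then releases $\lceil\delta_0n/(2\mu)\rceil$ instances. For large $n$, the final state has level in $[\delta_0,\delta_0+2r]$ and imbalance at most $rn$. It has $q_D=1$ and $u_E=-\frac12+O(r/\delta_0)$, and all other coordinates are $O(r/\delta_0)$. It is therefore ready if $r$ is small.

The sequence has at most $3\delta_0n$ transitions. Each has rate at least $n/2$, and the total rate lies between $2n$ and $Cn$. So the chain follows the sequence and completes it by time $1$ with probability at least $\frac12(2C)^{-3\delta_0n}$. Choose $\delta_0$ so that this is at least $\frac12e^{-\beta n/2}$.

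Let $\nu=\lceil e^{\beta n}\rceil$. Apply Lemma~\ref{lem:random} $\nu+1$ times, using the strong Markov property. After a bounded number of successful applications the level is at least $0.99\varepsilon$, and it then remains so. Hence all applications succeed with probability $1-o(1)$ as $n\to\infty$. Each takes at least one unit of time and keeps $\Delta\ge c\delta_0n$, which exceeds $rn$ if $r$ is small.

In the stationary chain, let $\mathcal E_l$ be the event that the state is in $B$ at time $l$ and outside $B$ throughout $[l+1,l+1+\nu]$. We have shown that $\Pb(\mathcal E_0)\ge\frac14e^{-\beta n/2}\,\Pb(B)$ for large $n$. The events $\mathcal E_0,\dots,\mathcal E_{\nu-1}$ are disjoint and equally likely, so $\Pb(\mathcal E_0)\le1/\nu$. Therefore
\[
\Pb(\Delta\le rn)\le4e^{-\beta n/2},
\]
which proves the first assertion. In particular, $\Ex\Delta\ge rn/2$ for large $n$.

For the second assertion we may assume that all $\Ex Q_j$ are finite. By~\eqref{eq:cap2}, $\Pb(L_j=K_j)\le\Ex Q_j/R_j$. Apply Lemma~\ref{lem:class} to the classes of each route in order, starting from the constant external rate. This gives
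\[
\Ex\Delta\le C\Big(\sum_j\Ex Q_j+\sqrt n\Big).
\]
So $\sum_j\Ex Q_j\ge c'n$ for large $n$. Since $\mu\Ex Z_j\le2n$ by~\eqref{eq:flow}, we conclude that $\sum_jW_{q,j}\ge c'/2$. None of the constants depends on the capacities in~\eqref{eq:cap2}.
\end{proof}

\section{Numerical Results}\label{sec:num}

The values in this section come from explicit formulas; we report no simulations. Table~\ref{tab:peak} shows the peak $\varphi_m(\pi)=4^m/\binom{2m}{m}$ of the step response of a chain of $m$ stations. It grows like $\sqrt{\pi m}$. The two shared stations each halve the amplitude, so the construction needs a peak above $4$. Seven stations leave a convenient margin.

\begin{table}[h]
\centering
\caption{Impact of the Chain Length on the Peak}\label{tab:peak}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$m$ & 1 & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
$\varphi_m(\pi)$ & 2.000 & 2.667 & 3.200 & 3.657 & 4.063 & 4.433 & 4.774\\ \hline
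\end{tabular}
\end{table}

The proof of Lemma~\ref{lem:cycle} uses four trigonometric values:
\[
\varphi_7(3)\approx4.609,\qquad7\cot(3/2)\approx0.496,\qquad1.3\cos1-0.99\sin1\approx-0.131,\qquad\int_1^{\pi/2}\sin^2\sigma\,d\sigma\approx0.513 .
\]

\section{Conclusions}\label{sec:concl}

Scale removes the waiting caused by DASA in Jackson and feedforward networks, provided the capacity limits are proportional to the load and leave some slack. It need not do so when shared functions lie on a cycle. In the crossing network the waiting persists under steady traffic, however many instances are available. Pooling two job types there multiplies the mean waiting time by at least a constant times $\sqrt n$, compared with separate pools. An analysis of each function in isolation can therefore miss the order of the delay in the network.

Several questions remain. We do not know the smallest network with this behavior, or whether it occurs when all setup rates are equal. We have not characterized the routing patterns that are safe for all rates. It is also open whether delaying the release of idle instances restores vanishing waiting in every Kelly network at an extra cost of $o(n)$.

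\end{document}
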